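\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\cL}{\mathcal{L}}

\title{Federated Recovery of the Mallows Centroid:\\
Short Proofs for the Borda and Lehmer Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In federated rank aggregation, $L$ clients hold private rankings of $N$ items, and a server must find their consensus from one short message per client. Sima, Rana and Milenkovic designed two protocols for this task and bounded the number of local Mallows samples needed to recover the centroid. We give short, self-contained proofs of both guarantees.

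For the Borda protocol with scaling factor $\phi<1$, we show that $\big(\frac{1+\phi}{1-\phi}\big)^2\big(208+\frac{200}{L}\ln\frac{2N}{\delta}\big)$ rankings per client give failure probability at most $\delta$. This implies the original theorem with its printed constants, and it removes a factor that grows faster than $(1-\phi)^{-2}$.

For the Lehmer protocol with $\phi+\phi^2<1+\phi^N$, the original analysis imports a decay estimate for Lehmer coordinates. We derive that estimate by exchanging two items. The theorem follows with the same dependence on every parameter, except that its numerical constant $8$ becomes a number between $8$ and $88$. Some increase is necessary: we show that the statement with the constant $8$ is false.
\end{abstract}

\section{Introduction}
Rankings such as ballots and prioritized gene lists are often held by parties that may not share them. \emph{Federated rank aggregation} (FRA), introduced by Sima, Rana and Milenkovic~\cite{SRM}, asks a server to compute a consensus while seeing only a sum of compressed client summaries. The main result of~\cite{SRM} concerns rankings of $N$ items drawn from a Mallows distribution. It says that each of $L$ clients needs only
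\[
\max\Big\{O(1),\ O\Big(\frac1L\log\frac N\delta\Big)\Big\}
\]
samples for the server to recover the centroid with failure probability of order $\delta$, where the constants depend on the noise level. The result has two parts, one for quantized Borda scores~\cite[Theorem~2]{SRM} and one for Lehmer codes~\cite[Theorem~4]{SRM}.

We prove both parts from the definition of the model. Beyond elementary inequalities, these proofs use only Hoeffding's lemma. The paper makes three contributions.

\textbf{1.} We reduce the Borda analysis to two facts about a truncated geometric variable, followed by a union bound. The original proof builds an injection on permutations to bound displacements, symmetrizes and truncates a moment generating function, proves stochastic dominance by induction on the sample size, and then applies a second Chernoff bound to the quantized scores. None of these four steps is needed, and the resulting bound is stronger.

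\textbf{2.} We prove the geometric decay of Lehmer coordinates by one exchange of two items, looking at most two steps ahead in the ranking. This decay is the main difficulty in the Lehmer theorem, and~\cite{SRM} quotes it from~\cite{LMM}. The rest of the proof is a Chernoff bound at the clients and union bounds at the server.

\textbf{3.} We show that the numerical constant printed in~\cite[Theorem~4]{SRM} is too small. Our sample bounds ask for more than the printed ones only in this constant, and by a factor of at most $11$.

After the Related Works Section, the Preliminaries Section collects the basic properties of the model. The Main Results Section describes the protocols, states the results and compares them with those of~\cite{SRM}. All proofs are in the Supplement.

\section{Related Works}
\textbf{Borda aggregation.} The study of average ranks as estimators of the Mallows centroid goes back at least to Fligner and Verducci~\cite{FV}. Caragiannis, Procaccia and Shah~\cite{CPS} proved a polynomial sample bound for Borda's rule and a logarithmic one for pairwise-majority consistent rules. Collas and Irurozki~\cite{CI} treated top-$k$ data. Braverman and Mossel~\cite[Lemma~18]{BM} bounded the deviation of an average position by a union bound over integer compositions. We borrow that device and apply it to clients rather than to samples.

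\textbf{The Mallows model.} The model is due to Mallows~\cite{Mal}. The decomposition~\eqref{eq:UV} of a displacement into two inversion counts is standard; see Gnedin and Olshanski~\cite{GO} and, for a use in estimation, Liu and Moitra~\cite{LM}. The geometric tail bound that it implies appears in~\cite[Lemma~17]{BM} and~\cite[Theorem~1.1]{BP}. Aggregation by Lehmer codes, and the inequality in our Lemma~\ref{lem:decay}, are due to Li, Mazumdar and Milenkovic~\cite{LMM}. We claim no novelty for that inequality itself.

\textbf{Distributed rank aggregation.} Both protocols below come from~\cite{SRM}. So do the identity~\eqref{eq:gap}, in an equivalent form, and the outline of the server step in Theorem~\ref{thm:lehmer}. Gossip protocols, which have no server, are studied in~\cite{LVCC}. We know of no other proof of the two federated theorems.

\section{Preliminaries}
Throughout, $N,L\ge2$ and $\phi,\delta,\epsilon\in(0,1)$. (When $\phi=0$ all samples equal the centroid and recovery is trivial.) We write $[N]=\{1,\dots,N\}$ and $\log=\log_2$. A ranking is a permutation $\sigma$ of $[N]$, and $\sigma(i)$ is the position of item $i$. Its \emph{Lehmer code}, which determines it, is $\cL_\sigma(i)=|\{t<i:\sigma(t)>\sigma(i)\}|$.

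Hoeffding's lemma~\cite{Hoe} states that $\E e^{\lambda(X-\E X)}\le e^{\lambda^2w^2/8}$ for all real $\lambda$ if $X$ takes values in an interval of length $w$.

\textbf{The Mallows Model.} The Mallows distribution with centroid $\sigma_0$ gives $\sigma$ probability proportional to $\phi^{K_\tau(\sigma_0,\sigma)}$, where $K_\tau$ counts the pairs of items that two rankings order differently. Renaming each item $i$ as $\sigma_0(i)$ turns the centroid into the identity $e$. A ranking, read from first position to last, is then a list with weight $\phi^{\inv}$, where $\inv$ is its number of inversions. We call a random list with these weights, on any finite set of integers, a \emph{Mallows list}.

Let $S_n=1+\phi+\dots+\phi^{n-1}$, with $S_0=0$. Let $G_n$ be a truncated geometric variable: $\Pr(G_n=k)=\phi^k/S_n$ for $0\le k<n$. Mallows lists have two familiar properties.
\begin{itemize}
\item[(P1)] Given an initial segment, the rest of the list is a Mallows list. The sublist of all items $\ge a$ is also a Mallows list, as is that of all items $\le a$. Indeed, once the excluded items are placed, the number of inversions involving them does not depend on how the others are arranged.
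\item[(P2)] In a Mallows list of $n$ items, the number of items before the smallest one is distributed as $G_n$, and so is the number after the largest one. Indeed, deleting that item removes exactly this many inversions and leaves an arbitrary list of the others.
\end{itemize}
Let $\sigma_0=e$ and fix an item $x$. Let $U$ count the smaller items listed after $x$, and let $V$ count the larger items listed before $x$. By (P1) and (P2),
\begin{equation}\label{eq:UV}
\sigma(x)=x-U+V,\qquad U\sim G_x,\qquad V\sim G_{N+1-x}.
\end{equation}
The variables $U$ and $V$ need not be independent.

\textbf{Relative ranks.} For $x\in B\subseteq[N]$, let $R(\sigma)=|\{y\in B:\sigma(y)\le\sigma(x)\}|$ be the rank of $x$ within $B$, and let $D=R(\sigma)-R(e)$. Counting only members of $B$ in~\eqref{eq:UV} shows that
\begin{equation}\label{eq:D}
-U\le D\le V.
\end{equation}
Since $i-\cL_\sigma(i)$ is the rank of $i$ within $[i]$, renaming the items turns the error $\cL_{\sigma_0}(i)-\cL_\sigma(i)$ into such a variable $D$, with $x=\sigma_0(i)$ and $B=\sigma_0([i])$.

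\section{Main Results: Recovering the Centroid}
Client $\ell\in[L]$ holds $m_\ell$ rankings. All $M=\sum_\ell m_\ell$ rankings are independent Mallows samples with known $\phi$ and arbitrary unknown $\sigma_0$. Each client sends one message, and secure aggregation~\cite{Bon} reveals only the sum of the messages. As in~\cite{SRM}, we charge a transmitted score or quotient for its own length in bits. Masking it with a modulus large enough to hold the sum costs a further $\lceil\log L\rceil$ bits.

Algorithms~\ref{alg:borda} and~\ref{alg:lehmer} are the protocols of~\cite{SRM}, with evident misprints corrected.\footnote{The Borda output maps items to positions, the Lehmer quotient is multiplied by $2^I$ on reassembly, and the server obtains the sum of the quotients as an integer.}

\subsection{Recovery via Borda Scores}
The expected position $E_x=\E\,\sigma(\sigma_0^{-1}(x))$ of the item of true rank $x$ does not depend on $\sigma_0$. The numbers $E_x$ serve as quantization points.

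\begin{algorithm}[H]
\caption{The federated Borda protocol of~\cite{SRM}}\label{alg:borda}
\begin{algorithmic}[1]
\STATE For each item $i$, client $\ell$ computes its average position $A_\ell(i)$ in the local rankings.
\STATE The client sends an index $Q_\ell(i)\in[N]$ that minimizes $|A_\ell(i)-E_{Q_\ell(i)}|$.
\STATE The server ranks the items in increasing order of $\sum_\ell Q_\ell(i)$.
\end{algorithmic}
\end{algorithm}

Put
\[
\beta=\ln\frac1\phi,\qquad \mu=\frac{1-\phi}{1+\phi}=\tanh\frac\beta2\le\frac\beta2,\qquad s=\min\Big\{\frac1\mu,\frac N2\Big\},\qquad \Delta=\frac{2\mu s}{7}.
\]
Here $s$ is the scale on which a position fluctuates. The first lemma says that the quantization points are at least $\Delta$ apart. The second says that an average rarely moves by half that distance.

\begin{lemma}\label{lem:gap}
For $1\le x<N$ we have $E_{x+1}-E_x\ge\Delta$.
\end{lemma}

\begin{lemma}\label{lem:tail}
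Let $A$ be the average position, in $m$ independent samples, of the item of true rank $x$. For each sign and every $k\ge1$,
\[
\Pr\big(\pm(A-E_x)\ge k\Delta/2\big)\le e^{-km\mu^2/100}.
\]
\end{lemma}

These lemmas yield both the centralized and the federated guarantee.

\begin{theorem}\label{thm:central}
If $M\ge100\mu^{-2}\ln\frac{2N}\delta$, then sorting the items by their average position in $M$ samples gives $\sigma_0$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{thm:borda}
Suppose that every client has
\begin{equation}\label{eq:mborda}
m_\ell\ge\frac1{\mu^2}\Big(208+\frac{200}{L}\ln\frac{2N}\delta\Big).
\end{equation}
Then Algorithm~\ref{alg:borda} outputs $\sigma_0$ with probability at least $1-\delta$. The clients' scores occupy $NL\lceil\log N\rceil$ bits in total.
\end{theorem}

These statements contain Theorems~1 and~2 of~\cite{SRM}. Those theorems involve an explicit constant $C=C(\phi)$ with
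\[
C\ge\max\{8\beta^{-1}\ln128,\ e^{\beta/16}\}>5/2,
\]
as one sees by considering $\beta\le15$ and $\beta\ge15$. The first assumes $M\ge16C^2\mu^{-2}\ln\frac{2N}\delta$, and $16C^2>100$. The hypothesis of the second implies both $m_\ell\ge256\mu^{-2}$ and $m_\ell\ge260C^2\mu^{-2}L^{-1}\ln\frac{2N}\delta$. Averaging these two bounds with weights $13/16$ and $3/16$ gives~\eqref{eq:mborda}. The factor $C^2$, which our bounds omit, has order $(1-\phi)^{-2}\ln^2\frac1{1-\phi}$ as $\phi\to1$.

\subsection{Recovery via Lehmer Codes}
In this subsection we assume $\phi+\phi^2<1+\phi^N$, which can be rewritten as
\begin{equation}\label{eq:cond}
\phi^2S_{N-2}<1.
\end{equation}
As in~\cite{SRM}, let $p=(\sum_{u=1}^{N-1}\phi^u)/(1+\sum_{u=3}^N\phi^u)$. Equivalently,
\begin{equation}\label{eq:p}
\frac1p=\phi+\frac{\phi^{-1}-\phi}{S_{N-1}}.
\end{equation}
Thus $p\ge\phi$, and the assumption says exactly that $p<1$. Put
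\[
\nu=\frac{1-p}{1+p},\qquad b=\min\Big\{13,\frac2{1-p}\Big\},\qquad
I=\Big\lceil\log\Big(2\,\frac{\ln(MN^2/\epsilon)}{\ln(1/p)}+1\Big)\Big\rceil .
\]

\begin{algorithm}[H]
\caption{The federated Lehmer protocol of~\cite{SRM}}\label{alg:lehmer}
\begin{algorithmic}[1]
\STATE For each $i$, client $\ell$ finds a most frequent value $v_\ell(i)$ of $\cL_\sigma(i)$ among its rankings $\sigma$.
\STATE The client divides $v_\ell(i)$ by $2^I$. It sends the quotient and the one-hot encoding of the remainder, the latter as a vector modulo $L+1$.
\STATE The server rounds the average quotient to the nearest integer $h(i)$. It reads a most frequent remainder $r(i)$ from the sum of the one-hot vectors.
\STATE The server outputs the ranking with Lehmer code $(2^Ih(i)+r(i))_{i\in[N]}$.
\end{algorithmic}
\end{algorithm}

The key fact is that the law of a Lehmer coordinate peaks at the correct value. A single client is therefore usually right about any given coordinate.

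\begin{lemma}\label{lem:decay}
Assume~\eqref{eq:cond}. For all $x\in B\subseteq[N]$ and all integers $j$, we have $\Pr(D=j)\le p^{|j|}\Pr(D=0)$.
\end{lemma}

\begin{lemma}\label{lem:mode}
Assume~\eqref{eq:cond} and fix $i\in[N]$. Among $m$ independent samples, $\cL_{\sigma_0}(i)$ is the unique most frequent value of $\cL_\sigma(i)$, except with probability at most $2b\,e^{-m\nu^2/b}$.
\end{lemma}

\begin{theorem}\label{thm:lehmer}
Suppose that $\phi+\phi^2<1+\phi^N$ and that every client has
\begin{equation}\label{eq:mlehmer}
m_\ell\ge\frac b{\nu^2}\Big(\ln(8b)+\frac2L\ln\frac N\delta\Big).
\end{equation}
Then Algorithm~\ref{alg:lehmer} outputs $\sigma_0$ with probability at least $1-\epsilon-\delta$. The communication cost is at most
\[
LN\big(\max\{\lceil\log N\rceil-I,0\}+2^I\lceil\log(L+1)\rceil\big)
\]
bits, which is $O(LN\log L\max\{\log N,\log M\})$ for fixed $p$ and $\epsilon$.
\end{theorem}

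To compare with~\cite{SRM}, let $\kappa=b\log(8b)$. Then~\eqref{eq:mlehmer} follows from
\begin{equation}\label{eq:kappa}
m_\ell\ge\frac\kappa{\nu^2}\Big(\ln2+\frac1L\ln\frac{NL}\delta\Big),
\end{equation}
and $2\le b\le13$ gives $8\le\kappa\le\min\{88,2b^2\}\le\min\{88,\,8/(1-p)^2\}$. Theorem~4 of~\cite{SRM} assumes~\eqref{eq:kappa} with $8$ in place of $\kappa$, together with a second lower bound on $m_\ell$ that depends only on $p$ and that we do not need.

In the proof given there, a Hoeffding exponent proportional to $(1-p)^4$ is replaced by one proportional to $(1-p)^2$. Keeping the fourth power turns $8$ into $8/(1-p)^2$. Theorem~\ref{thm:lehmer} implies that corrected statement, and it also shows that the printed dependence on $p$ is valid. The printed constant, however, cannot be kept.

\begin{proposition}\label{prop:false}
There are parameters satisfying all hypotheses of~\cite[Theorem~4]{SRM} for which Algorithm~\ref{alg:lehmer} fails with probability greater than $\epsilon+\delta$.
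\end{proposition}

\section{Supplement: Proofs}
Items are renamed as in the Preliminaries, so the samples are Mallows lists on $[N]$. Lehmer codes always refer to the original names.

\subsection{Proof of Lemma~\ref{lem:gap}}
\begin{proof}
Let $d_n=\E G_{n+1}-\E G_n$. Taking expectations in~\eqref{eq:UV} gives
\begin{equation}\label{eq:gap}
E_{x+1}-E_x=(\tfrac12-d_x)+(\tfrac12-d_{N-x}).
\end{equation}
Conditioned on being less than $n$, the variable $G_{n+1}$ is distributed as $G_n$. Hence
\[
d_n=\frac{\phi^n}{S_{n+1}}\,(n-\E G_n)=\frac{\sum_{k=1}^nk\phi^{2n-k}}{S_nS_{n+1}} .
\]
Multiplying out gives $S_nS_{n+1}=\sum_{k=1}^nk(\phi^{k-1}+\phi^{2n-k})$, and so
\[
\frac{d_n}{1-d_n}=\frac{\sum_{k=1}^nk\phi^{2n-k}}{\sum_{k=1}^nk\phi^{k-1}}\le\frac{\phi^n}{\phi^{2(n-1)/3}}\le\phi^{n/3}.
\]
In the denominator we used Jensen's inequality: the mean of $k-1$ under weights proportional to $k$ is $2(n-1)/3$. The bound says that $\frac12-d_n\ge\frac12\tanh(\beta n/6)$. Now $\tanh$ is concave and subadditive on $[0,\infty)$, while $\beta N\ge4\mu s$ and $\mu s\le1$. Therefore
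\[
E_{x+1}-E_x\ge\frac12\tanh\frac{\beta N}6\ge\frac12\tanh\frac{2\mu s}3\ge\frac{\mu s}2\tanh\frac23\ge\frac{2\mu s}7.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}
\begin{proof}
Let $X=\sigma(x)-E_x$. We claim that
\begin{equation}\label{eq:mgf}
\E e^{tX/s}\le(1-t^2)^{-1/2}\qquad\text{for }|t|<1.
\end{equation}
If $s=N/2$, Hoeffding's lemma gives the smaller bound $e^{t^2/2}$.

Suppose that $s=1/\mu$, and let $T$ be exponential with rate $\beta$. Its density factors as $\beta\phi^{k}e^{-\beta w}$ at the point $k+w$, where $k\in\{0,\dots,n-1\}$ and $w\in n\mathbb Z_{\ge0}+[0,1)$. So $T$ is the sum of a copy of $G_n$ and an independent variable. By Jensen's inequality, for $|u|<1$,
\[
\E e^{u\beta(G_n-\E G_n)}\le\E e^{u\beta(T-\E T)}=\frac{e^{-u}}{1-u}.
\]
Take $u=2t\mu/\beta$, so that $|u|\le|t|$. Then~\eqref{eq:UV} and the Cauchy--Schwarz inequality give
\[
\big(\E e^{t\mu X}\big)^2\le\E e^{u\beta(V-\E V)}\;\E e^{-u\beta(U-\E U)}\le\frac1{1-u^2},
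\]
which proves~\eqref{eq:mgf}.

For $|t|\le1/7$, the right side of~\eqref{eq:mgf} is at most $e^{0.51t^2}$. Markov's inequality with $t=\pm\mu/7$ now yields
\[
\Pr\big(\pm(A-E_x)\ge k\mu s/7\big)\le e^{-(k-0.51)m\mu^2/49}\le e^{-km\mu^2/100}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:central}}
\begin{proof}
By Lemma~\ref{lem:tail}, every average is at distance less than $\Delta/2$ from its mean, except with probability at most $2Ne^{-M\mu^2/100}\le\delta$. By Lemma~\ref{lem:gap}, the averages are then in the correct order.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:borda}}
\begin{proof}
Let $m=\min_\ell m_\ell$ and $\eta=e^{-m\mu^2/100}$. Fix an item $x$. The errors $Z_\ell=Q_\ell(x)-x$ are independent integers. If $Z_\ell\ge k\ge1$, then Lemma~\ref{lem:gap} gives
\[
A_\ell(x)\ge\tfrac12\big(E_x+E_{Q_\ell(x)}\big)\ge E_x+k\Delta/2.
\]
So $\Pr(Z_\ell\ge k)\le\eta^k$ by Lemma~\ref{lem:tail}.

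Let $n=\lceil L/2\rceil$. If $\sum_\ell Z_\ell\ge L/2$, there are integers $k_\ell\ge0$ with sum $n$ such that $Z_\ell\ge k_\ell$ whenever $k_\ell>0$. There are $\binom{L+n-1}{n}\le2^{L+n-1}\le8^{L/2}$ choices of $(k_\ell)$, and each choice succeeds with probability at most $\eta^n\le\eta^{L/2}$. The same argument applies to $-Z_\ell$. Since $100\ln8<208$, assumption~\eqref{eq:mborda} gives
\[
\Pr\Big(\Big|\frac1L\sum_\ell Q_\ell(x)-x\Big|\ge\frac12\ \text{ for some }x\Big)\le2N(8\eta)^{L/2}\le\delta .
\]
Outside this event the server orders the items correctly. Each client sends $N$ elements of $[N]$, which gives the bit count.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decay}}
\begin{proof}
Reversing the list and renaming each item $y$ as $N+1-y$ preserves the number of inversions and changes the sign of $D$. It therefore suffices to show that $\Pr(R=k)\le p\Pr(R=k+1)$ for $1\le k<R(e)$.

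In a list with $R=k$, exchange $x$ with the first member $y$ of $B$ that follows it. This is a bijection onto the lists with $R=k+1$. Let $W$ be the factor by which it multiplies the weight, so that
\[
\Pr(R=k+1)=\Pr(R=k)\;\E[W\mid R=k].
\]
If $c$ items lie between $x$ and $y$ both in position and in value, then $W=\phi^{-1-2c}$ when $y<x$, and $W=\phi^{1+2c}$ when $y>x$.

Condition on the list up to and including $x$, with $R=k$. Let $a$ be the smallest member of $B$ not yet listed. Since $k<R(e)$, it exists and $a<x$. Let $z_1,\dots,z_n$ be the unlisted items that are at least $a$, in order of appearance. They include all unlisted members of $B$, and $n\le N-1$. By (P1) they form a Mallows list, whose smallest item is $a$. There are three cases.
\begin{itemize}
\item If $z_1=a$, then $y=a$ and $W\ge\phi^{-1}$. By (P2), this case has probability $1/S_n\ge1/S_{N-1}$.
\item If $z_1\in B\setminus\{a\}$, then $y=z_1$ and every item listed between $x$ and $y$ is smaller than $a$. So $c=0$ and $W\ge\phi$.
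\item If $z_1\notin B$, then given $z_1$ we have $z_2=a$ with probability $1/S_{n-1}\ge1/S_{N-2}>\phi^2$, by (P1), (P2) and~\eqref{eq:cond}. In that event $y=a$ and $W\ge\phi^{-1}$. So $\E[W\mid z_1]\ge\phi$.
\end{itemize}
The conditional mean of $W$ is thus at least $\phi+(\phi^{-1}-\phi)/S_{N-1}$, which equals $1/p$ by~\eqref{eq:p}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mode}}
\begin{proof}
Let $D=\cL_{\sigma_0}(i)-\cL_\sigma(i)$ and $q=\Pr(D=0)$. We first bound $q$ from below. Summing Lemma~\ref{lem:decay} over $j$ gives $1/q\le\frac2{1-p}-1$. Also $S_N=1+\phi+\phi^2S_{N-2}<3$, so
\[
\Pr(G_n>k\mid G_n\ge k)=1-1/S_{n-k}<2/3\qquad(0\le k<n\le N).
\]
By Lemma~\ref{lem:decay} and~\eqref{eq:D}, it follows that $7q\ge\Pr(|D|\le3)\ge1-2(2/3)^4>7/12$. Together these bounds say that $1/q\le b-1$. Since $b-2\le bp$, we obtain
\begin{equation}\label{eq:q}
1-q\le bpq\qquad\text{and}\qquad 2\le b(1+p)q .
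\end{equation}

Each nonzero value of $D$ has probability at most $pq$. Partition these values into as few classes as possible, each of probability at most $pq$. Any two classes together have probability greater than $pq$, so by~\eqref{eq:q} there are at most $2b$ classes.

Let $n_0$ count the samples with $D=0$, and let $n_1$ count those in a given class. The usual Chernoff bound gives
\[
\Pr(n_1\ge n_0)\le\E\,p^{(n_0-n_1)/2}\le\Big(1-q(1-\sqrt p)+pq\big(\tfrac1{\sqrt p}-1\big)\Big)^m=\big(1-q(1-\sqrt p)^2\big)^m .
\]
By $(1+\sqrt p)^2\le2(1+p)$ and~\eqref{eq:q}, we have $q(1-\sqrt p)^2\ge\nu^2/b$. If some wrong value is at least as frequent as the correct one, then $n_1\ge n_0$ for its class. A union bound over the classes finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lehmer}}
\begin{proof}
Let $m=\min_\ell m_\ell$. Apply Lemma~\ref{lem:mode} and take a union bound over coordinates and over sets of clients. By~\eqref{eq:mlehmer}, the probability that for some $i$ at least half of the clients have $v_\ell(i)\ne\cL_{\sigma_0}(i)$ is at most
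\[
N2^L\big(2b\,e^{-m\nu^2/b}\big)^{L/2}\le\delta .
\]
Next, $\Pr(G_n\ge k)\le\phi^k\le p^k$ for every integer $k\ge0$. By~\eqref{eq:D}, the probability that some Lehmer coordinate of some sample is in error by $2^I$ or more is at most $2MNp^{2^I}\le2\epsilon/N\le\epsilon$.

Suppose that neither event occurs, and fix $i$. More than half of the clients send the correct quotient and remainder, so $r(i)$ is correct. Each remaining quotient is wrong by at most one. The average quotient is therefore wrong by less than $1/2$, and $h(i)$ is correct too. Hence the server outputs $\sigma_0$.

For each coordinate, a client sends a quotient of at most $\max\{\lceil\log N\rceil-I,0\}$ bits and $2^I$ residues modulo $L+1$. For fixed $p$ and $\epsilon$ we have $2^I=O(\log(MN))$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:false}}
This proposition is not used in any of the proofs above.
\begin{proof}
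Take $N=6$ and a centroid with $\sigma_0(N)=2$. In the original names, $\cL_\sigma(N)=N-\sigma(N)$. Let $q_j=\Pr(\sigma(N)=j)$. A Mallows list begins with item $k$ with probability proportional to $\phi^{k-1}$, so $q_1=\phi/S_N$. For $B=[N]$, $x=2$ and $k=1$, every step in the proof of Lemma~\ref{lem:decay} is an equality, so $q_1=pq_2$. The lemma also gives $q_j\le pq_2$ for $j\ge3$.

Let $\phi_*$ be the positive root of $\phi^2S_4=1$. The left side equals $260/243$ at $\phi=2/3$, so $\phi_*<2/3$. Put $\rho=-\ln\big(1-q_2(1-\sqrt p)^2\big)$. As $\phi\uparrow\phi_*$, we have $p\to1$ and $S_N\to2+\phi_*$, and hence
\[
\frac{4\rho}{\nu^2}\longrightarrow\frac{4\phi_*}{2+\phi_*}<1.
\]
Fix $\phi<\phi_*$ and an odd $L$ such that $\gamma=\frac{4\rho}{\nu^2}\cdot\frac{L+1}L<1$.

Let $\tilde q$ be the distribution proportional to $(\sqrt p\,q_2,\sqrt p\,q_2,q_3,\dots,q_6)$. These six numbers sum to $e^{-\rho}$, and $\mathrm{KL}(\tilde q\,\|\,q)=\rho$. The first two entries are equal and exceed the others. So $\tilde q$ is a limit, as $m\to\infty$, of empirical distributions of $m$ points with unique mode $1$. On an alphabet of size six, $m$ independent draws from $q$ have any given feasible empirical distribution $\pi$ with probability at least $(m+1)^{-6}e^{-m\,\mathrm{KL}(\pi\|q)}$~\cite[Theorem~11.1.4]{CT}. A client with $m$ samples therefore obtains $v_\ell(N)=N-1$, rather than the correct value $N-2$, with probability at least $e^{-(\rho+o(1))m}$.

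Now let $\epsilon=\delta\to0$, and give each client the least number of samples allowed by~\cite[Theorem~4]{SRM}. This number is $m=\big(\frac8{\nu^2L}+o(1)\big)\ln\frac1\delta$. With probability at least $\delta^{\gamma+o(1)}$, the first $(L+1)/2$ clients all obtain $N-1$. In that event $r(N)$ is wrong, since $I\ge1$, and the protocol fails. As $\gamma<1$, this probability exceeds $2\delta=\epsilon+\delta$ for small $\delta$.
\end{proof}

\end{document}
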